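\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}

\title[Optimal and signed weighting schemes]{Optimal and signed weighting schemes for random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_k(n,rn)$ be a random $k$-CNF formula. Give each satisfying assignment a weight that is an arbitrary function of the truth values of the literal occurrences. We ask up to which density the second moment method can succeed, and whether negative weights help. For non-negative weights we find the exact limit for every $k\ge3$. It is reached by truncating a product of clause weights
\[
\omega(\sigma,c)\propto\lambda^{d}\big(1-(-\beta)^{d}\big),
\]
where $d$ counts the true literals of $c$, and it equals $2^k\ln2-(k+1)\frac{\ln2}{2}-1+o(1)$ as $k\to\infty$. With weights of both signs the limit is strictly larger for every $k\ge3$, and it equals $2^k\ln2-\frac{\ln2}{2}-1+o(1)$. Thus negative weights remove the loss linear in $k$, without any conditioning on the formula.
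\end{abstract}

\maketitle

\section{Introduction}

Fix $k\ge3$. The random formula $F=F_k(n,rn)$ has $m=\lfloor rn\rfloor$ clauses of length $k$, and its $km$ literal occurrences are drawn independently and uniformly from the $2n$ literals on $n$ variables. Let $r_k$ be the supremum of the densities $r$ at which $F$ is satisfiable with probability tending to one.

Write $d=d(\sigma,c)$ for the number of true literal occurrences of a clause $c$ under an assignment $\sigma$. Building on \cite{AM}, Achlioptas and Peres \cite{AP} weighted $\sigma$ by the product over all clauses of
\begin{equation}\label{wAP}
\omega(\sigma,c)\propto\lambda^d\,\one_{d\ge1}.
\end{equation}
They also \emph{truncated} the product, discarding $\sigma$ if fewer than half of all literal occurrences are true. The second moment method then gave the following bound.

\begin{theorem}[\cite{AP}]\label{tAP}
As $k\to\infty$, $\ r_k\ge2^k\ln2-(k+1)\frac{\ln2}{2}-1-o(1)$.
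\end{theorem}

The weight (\ref{wAP}) was selected by maximizing entropy, and it can be improved. Vorobyev \cite{V} raised the bound for $k=4$ from $7.91$ to $8.09$. For $k=3$, Hugel and Boufkhad \cite{HB} reached $2.833$ numerically and reported that their framework seemed to go no further. Gao, Liu and Xu \cite{GLX} introduced the weight
\begin{equation}\label{wGLX}
\omega(\sigma,c)\propto\lambda^d\big(\one_{d\ge1}+\beta\,\one_{d=1}\big),\qquad\beta>-1,
\end{equation}
and obtained $2.83$, $8.09$, $18.91$, $40.81$, $84.87$ for $k=3,\dots,7$. Wei and Ermon \cite{WE} used Fourier analysis to choose product weights for general Boolean constraints.

The threshold itself was found by other means. Coja-Oghlan and Panagiotou \cite{CP1,CP2} conditioned on the degrees of the literals, removed the term linear in $k$, and eventually proved $r_k=2^k\ln2-\frac{1+\ln2}{2}+o(1)$. Ding, Sly and Sun \cite{DSS} determined $r_k$ for large $k$, and a recent preprint of Achlioptas and Vorobyev \cite{AV} does so for all $k\ge3$.

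These results do not say what weighting alone can achieve. The weight (\ref{wGLX}) corrects one value of (\ref{wAP}) and keeps it positive. What is gained by correcting all the values, by giving up the product form, or by allowing negative weights?

Let $\mathbf v(\sigma,F)\in\{-1,+1\}^{km}$ list the truth values of the literal occurrences, with $+1$ for true. A \emph{scheme} is a function $W:\{-1,+1\}^{km}\to\mathbb R$ with non-zero mean that vanishes whenever some clause is false. A sequence of schemes \emph{succeeds at $r$} if
\[
X=\sum_\sigma W\big(\mathbf v(\sigma,F)\big)\qquad\text{satisfies}\qquad\E[X^2]=O\big(\E[X]^2\big).
\]
The inequality $\mathbf{Pr}[X\ne0]\ge\E[X]^2/\E[X^2]$ needs no sign condition, so success implies $r_k\ge r$ by Friedgut's theorem \cite{F}. Let $R_k^+$ be the supremum of the densities at which some sequence of non-negative schemes succeeds. Let $R_k^\pm$ be the same supremum over all schemes.

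For $0<\rho\le1$ and $0\le\tau<1$ put
\begin{align*}
I(\rho)&=\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho),\\
Q(\rho,\tau)&=\frac{(\rho+\tau^2)^k-(\rho+\tau)^{2k}(1+\rho)^{-k}}{\rho^k(1-\tau^2)^k}.
\end{align*}

\begin{theorem}\label{tplus}
For every $k\ge3$,
\begin{equation}\label{formula}
R_k^+=\min\Big\{\frac{I(\rho)}{-\ln Q(\rho,\tau)}:\ Q(\rho,\tau)<1\Big\}.
\end{equation}
There are $\lambda,\beta\in(0,1)$, depending only on $k$, such that the truncated product of
\begin{equation}\label{wopt}
\omega(\sigma,c)\propto\lambda^d\big(1-(-\beta)^d\big)
\end{equation}
succeeds at every $r<R_k^+$. For $r>R_k^+$, the ratio $\E[X^2]/\E[X]^2$ grows exponentially in $n$ for every sequence of non-negative schemes. As $k\to\infty$,
\[
R_k^+=2^k\ln2-(k+1)\tfrac{\ln2}{2}-1+o(1).
\]
\end{theorem}

So (\ref{wGLX}) is the expansion of an optimal weight to first order in $\beta$. We will also see that no non-negative scheme improves any of the five values of \cite{GLX} by as much as $0.01$. Negative weights change the picture.

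\begin{theorem}\label{tsigned}
For every $k\ge3$ we have $R_k^\pm>R_k^+$. As $k\to\infty$,
\[
R_k^\pm=2^k\ln2-\tfrac{\ln2}{2}-1+O(k^32^{-k}).
\]
The lower bound in this expansion is obtained by weighting each satisfying assignment by a polynomial in its number of clauses with $d=1$.
\end{theorem}

Earlier weighting schemes concentrate on \emph{balanced} satisfying assignments, which make about half of the literal occurrences true. These disappear at density $2^k\ln2-k\frac{\ln2}{2}+O(1)$ \cite{AP}. For large $k$, Theorem \ref{tsigned} passes this barrier and comes within $\frac12+o(1)$ of $r_k$. Both theorems concern the power of the method and give no new bound on $r_k$.

\section{The Second Moment Method}

Functions on a cube $\{-1,+1\}^N$ are averaged with the uniform measure, and $\langle g,g'\rangle=\E[gg']$. Let $H=\sum_iv_i$, and let $\hat g(S)=\E[g\prod_{i\in S}v_i]$. The operator $T_\rho$ multiplies $\hat g(S)$ by $\rho^{|S|}$. For $\rho\ge0$ put
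\[
\|g\|_\rho^2=\sum_S\rho^{|S|}|\hat g(S)|^2 .
\]
This is non-decreasing in $\rho$ and multiplicative over tensor products, and $|\langle g,g'\rangle|\le\|g\|_\rho\|g'\|_{1/\rho}$ for $\rho>0$. For $0\le\rho\le1$ the kernel of $T_\rho$ is non-negative, so $|g|\le g'$ implies $\|g\|_\rho\le\|g'\|_\rho$.

A \emph{clause weight} is a function on $\{-1,+1\}^k$ that vanishes at the false point $(-1,\dots,-1)$. We write $W^{\ev}(\mathbf v)=\frac12(W(\mathbf v)+W(-\mathbf v))$. We will often use
\[
I(\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}\ge\frac{\rho^2}{2}.
\]

\begin{lemma}\label{lmom}
{\rm(i)} Suppose that $\E[W]$ tends to a positive limit, and that there are constants $L$ and $0<s<1$ with $\|W\|_\rho^2\le Le^{snI(\rho)}$ for all $\rho\in[0,1]$. Then $W$ succeeds.

{\rm(ii)} Suppose that $\E[W]=1$ and $\E[X^2]/\E[X]^2=e^{o(n)}$ along a subsequence. Then, along it, $\|W^{\ev}\|_\rho^2\le e^{nI(\rho)+o(n)}$ for each fixed $\rho\in(0,1]$.
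\end{lemma}

\begin{proof}
If two assignments agree on $(1+\xi)n/2$ variables, the two truth values of a random literal are uniform signs with correlation $\xi$. For a uniform pair of assignments, $\xi$ is the average of $n$ independent signs. By the symmetry of $\xi$,
\[
\frac{\E[X^2]}{\E[X]^2}=\frac{\E_\xi\langle W,T_\xi W\rangle}{\E[W]^2}=\frac{\E_\xi\|W^{\ev}\|_{|\xi|}^2}{\E[W]^2}.
\]
Chernoff's bound gives $\mathbf{Pr}[nI(|\xi|)\ge x]\le2e^{-x}$, so $\E[e^{snI(|\xi|)}]\le\frac{1+s}{1-s}$. As $\|W^{\ev}\|_\rho\le\|W\|_\rho$, this proves (i). Part (ii) follows from $\mathbf{Pr}[|\xi|\ge\rho]=e^{-nI(\rho)+o(n)}$.
\end{proof}

\noindent{\bf Upper Bounds by Duality.}
A scheme vanishes where a clause is false, so a function tested against it may be changed freely there. Put $\Delta_\pm=\prod_{i=1}^k(1\pm v_i)$. Note that $\Delta_-$ is supported on the false point.

\begin{lemma}\label{ldual}
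Let $0<\rho\le1$, $t\ge0$ and $\tau=\tanh t$. There is a function $g$ on $\{-1,+1\}^k$ that equals $e^{-tH}$ off the false point and has $\|g\|_{1/\rho}^2=Q(\rho,\tau)$. Every real clause weight $u$ satisfies
\[
\langle u,e^{-tH}\rangle^2\le Q(\rho,\tau)\,\|u\|_\rho^2,
\]
with equality if $T_\rho u$ is a non-zero multiple of $e^{-tH}$ off the false point.
\end{lemma}

\begin{proof}
Let $g$ minimize $\|g\|_{1/\rho}$ on the line $e^{-tH}+\mathbb R\Delta_-$. Since $e^{-tH}=(1-\tau^2)^{-k/2}\prod_i(1-\tau v_i)$, orthogonal projection gives
\[
\|g\|_{1/\rho}^2=(1-\tau^2)^{-k}\Big[(1+\tau^2/\rho)^k-\frac{(1+\tau/\rho)^{2k}}{(1+1/\rho)^k}\Big]=Q(\rho,\tau).
\]
The minimizer is characterized by $\langle T_{1/\rho}g,\Delta_-\rangle=0$, that is, by $T_{1/\rho}g$ being a clause weight. Now apply Cauchy--Schwarz to $\langle u,e^{-tH}\rangle=\langle u,g\rangle$. Under the last hypothesis the characterization shows that $T_\rho u$ is a multiple of $g$, which gives equality.
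\end{proof}

\begin{lemma}\label{lupper}
Suppose that $\E[X^2]/\E[X]^2=e^{o(n)}$ along a subsequence, at density $r$.

{\rm(i)} If the schemes are non-negative, then $-r\ln Q(\rho,\tau)\le I(\rho)$ for all $\rho,\tau$.

{\rm(ii)} For arbitrary schemes, $-r\ln Q(\rho,0)\le I(\rho)$ for $\frac12\le\rho\le1$.
\end{lemma}

\begin{proof}
Normalize so that $\E[W]=1$, and work along the subsequence.

(i) Since $0\le W\le2W^{\ev}$, the bound of Lemma \ref{lmom}(ii) holds for $W$ itself. By Jensen's inequality,
\[
e^{s\langle W,H\rangle}\le\langle W,e^{sH}\rangle\le\|W\|_\eta\,\big(\cosh^2s+\eta^{-1}\sinh^2s\big)^{km/2}.
\]
Taking $s=\eta^{3/2}$ gives $\limsup\langle W,H\rangle/n\le O(\eta^{1/2})$. Letting $\eta\downarrow0$, we get $\langle W,H\rangle\le o(n)$. Jensen's inequality and Lemma \ref{ldual} now yield
\[
e^{-o(n)}\le\langle W,e^{-tH}\rangle^2=\langle W,g^{\otimes m}\rangle^2\le e^{nI(\rho)+o(n)}Q(\rho,\tau)^m .
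\]

(ii) Put $q=(1+1/\rho)^{-k}\le\frac18$ and $g_\pm=1-q\Delta_\pm$. Then $\|g_\pm\|_{1/\rho}^2=1-q=Q(\rho,0)$. Also $g_-g_+=1-q\Delta_--q\Delta_+$, so
\[
\|g_-g_+\|_{1/\rho}^2=1-2q+2q^2(1-1/\rho)^k\le1-q .
\]
The function $\Gamma=g_-^{\otimes m}+g_+^{\otimes m}-(g_-g_+)^{\otimes m}$ equals $1$ at $\mathbf v$ whenever $\mathbf v$ or $-\mathbf v$ has no false clause. Hence $1=\langle W^{\ev},\Gamma\rangle\le3(1-q)^{m/2}\|W^{\ev}\|_\rho$, and Lemma \ref{lmom}(ii) completes the proof.
\end{proof}

\noindent{\bf The Calculations for the Weight (\ref{wopt}).}
The function $\psi(x)=x(1+x)^{-k}$ increases on $(0,\frac1{k-1})$ and decreases afterwards. For $b>1$, let $\kappa\in(0,\frac1{k-1})$ solve $\psi(\kappa)=\psi(b)$. It is a decreasing function of $b$. Put $p=\kappa/b$ and
\begin{equation}\label{omega}
\omega=\frac{1}{1-p}\Big[\prod_{i=1}^k(1-\kappa v_i)-p\prod_{i=1}^k(1-bv_i)\Big].
\end{equation}
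Then $\E[\omega]=1$ and $\E[\omega v_i]=0$. Since $p(1+b)^k=(1+\kappa)^k$, this is the weight (\ref{wopt}) with $\lambda=\frac{1-\kappa}{1+\kappa}$ and $\lambda\beta=\frac{b-1}{b+1}$. From $\psi(1/b)>\psi(b)$ we get $\kappa<1/b$. Hence $0<\beta<1$, and $\omega>0$ for $d\ge1$.

For $\rho\in[0,1]$ define $\tau=\tanh t\in[0,\kappa)$ and $f(\rho)$ by
\begin{equation}\label{path}
\rho=\frac{\tau(1-\kappa\tau)}{\kappa-\tau},\qquad f(\rho)=\|\omega e^{tH}\|_\rho^2 .
\end{equation}
The function $t=t(\rho)$ is increasing, and $t(\rho)=\kappa\rho+O(\rho^2)$ near $0$.

Put $z=1-\kappa\tau$, and let $\varphi_x(v)=(1-xv)e^{tv}$ for $v=\pm1$. Equation (\ref{path}) gives
\begin{equation}\label{onebit}
T_\rho\varphi_\kappa=ze^{-tv},\qquad\|ve^{tv}\|_\rho^2=\frac{\rho+\tau^2}{1-\tau^2}=\frac{\rho}{z}.
\end{equation}
Thus $\langle\varphi_x,T_\rho\varphi_\kappa\rangle=z$ for every $x$, and $\|\varphi_b\|_\rho^2=V:=z+(b-\kappa)^2\rho/z$. Expanding (\ref{omega}), we find
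\begin{equation}\label{fform}
f=(1-w)z^k+wV^k,\qquad w=\frac{\kappa^2}{(b-\kappa)^2}<1 .
\end{equation}

Let $a=1-\kappa^2$, $C=(b-\kappa)^2/a$ and $\delta=(1+C)\kappa^2$. In terms of $z$, the first equation of (\ref{path}) reads $z^2-(1-\rho)z=a\rho$. Therefore
\[
z=\tfrac12(1-\rho+P),\qquad V=z+C(z-1+\rho),\qquad P=\sqrt{(1+\rho)^2-4\kappa^2\rho}.
\]
Primes denote derivatives in $\rho$. We have $P\ge\sqrt a\,(1+\rho)$. The function $y=P'$ lies in $[1-2\kappa^2,1)$ and satisfies $y'=(1-y^2)/P=4\kappa^2aP^{-3}$. Hence
\begin{gather}
z'=\tfrac12(y-1),\qquad z''=2\kappa^2aP^{-3},\qquad z'''=-6\kappa^2ayP^{-4},\label{zder}\\
z^{(4)}=6\kappa^2a(5y^2-1)P^{-5},\qquad z^{(5)}=-30\kappa^2ay(7y^2-3)P^{-6}.\nonumber
\end{gather}
In particular $V$ is convex, $V(0)=1$ and $V'(0)=C-\delta=b(b-2\kappa)>0$. Since $wV'(0)=\kappa^2(1-w)$, we obtain
\begin{equation}\label{fder}
f'=k\kappa^2(1-w)G,\quad\text{where}\quad G=A-Y,\quad A=\frac{V^{k-1}V'}{V'(0)},\quad Y=-\frac{(z^k)'}{k\kappa^2}.
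\end{equation}
Here $A(0)=Y(0)=f(0)=1$, $A$ increases and $Y$ decreases. So $G>0$ and $f>1$ on $(0,1]$.

The next lemma reduces the comparison of $f$ with $I$ to a single value of $\rho$. Put
\[
b_3=1.6,\qquad b_4=1.15,\qquad b_5=1.05,\qquad b_k=1\quad(k\ge6).
\]

\begin{lemma}\label{lshape}
Let $b>b_k$ and $r>0$, with $r\ge7.5$ if $k\ge5$. Suppose that $r\ln f$ and $I$ have the same value and the same derivative at some $\rho_*\in(0,1)$. Then $r\ln f\le I$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\theta=I'=\operatorname{artanh}\rho$ and $K=\theta e^{I/r}$. We claim that $G/K$ has at most one critical point in $(0,1)$, and that such a point is a strict maximum.

Assume this, and put $\Psi=e^{I/r}-f$. Then $\Psi'=K\big(1/r-k\kappa^2(1-w)G/K\big)$ and $\Psi(0)=\Psi(\rho_*)=\Psi'(\rho_*)=0$. By Rolle's theorem $\Psi'$ also vanishes at some $\rho_0\in(0,\rho_*)$. By the claim, $\Psi'$ is positive on $(0,\rho_0)$, negative on $(\rho_0,\rho_*)$ and positive on $(\rho_*,1)$. Hence $\Psi\ge0$, as required.

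We turn to the claim. First,
\begin{equation}\label{Kconv}
\ln(K/\rho)\ \text{is a convex function of}\ \rho^2,
\end{equation}
because $I$ is convex in $\rho^2$, and $\theta/\rho=\int_0^1(1-s^2\rho^2)^{-1}ds$ is an integral of log-convex functions of $\rho^2$. Next, $b>b_k$ implies
\[
\begin{array}{llll}
k=3:&\kappa\le0.1321,&C\ge2.15,&\delta\le0.026\,C;\\
k=4:&\kappa\le0.0708,&C\ge1.16,&\delta\le0.012;\\
k\ge5:&\kappa\le1.25\cdot2^{-k},&C\ge0.96,&\delta\le0.004\,C.
\end{array}
\]
The bounds on $\kappa$ follow by comparing values of $\psi$, and those on $C$ from $C\ge(b-\kappa)^2$. For $k=4$ we used $\delta\le(\kappa^2+\kappa^2b^2)/a$ and $\kappa b=b^2(1+\kappa)^4/(1+b)^4\le(1+\kappa)^4/16$.

In all cases $a\ge0.98$ and $y>0.96$. So (\ref{zder}) gives
\begin{gather}
V\le1+C\rho,\qquad C-\delta\le V'\le C,\qquad0<V''\le\frac{2.1\,\delta}{(1+\rho)^3},\label{Vb}\\
0<-V'''\le\frac{3.04\,V''}{1+\rho},\qquad\rho V^{(4)}-V'''\le\frac{6.2\,\delta(1+5\rho)}{(1+\rho)^5}.\nonumber
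\end{gather}
It also gives $(-1)^jz^{(j)}>0$ for $j\le5$. By the Leibniz rule, $(-1)^jY^{(j)}>0$ for $j\le4$. Moreover
\[
Y''(0)=6+6(k-4)\kappa^2+(k-4)(k-5)\kappa^4\le6.01 .
\]
Since $(Y''-\rho Y''')'=-\rho Y^{(4)}$ and $(Y-\rho Y')'=-\rho Y''$, it follows that
\begin{equation}\label{Yb}
Y''-\rho Y'''\le6.01,\qquad Y-\rho Y'\ge1-3.01\rho^2 .
\end{equation}

\emph{The cases $k=3,4$.} By (\ref{Kconv}), it is enough to show that $G/\rho$ is strictly concave in $\rho^2$. Its second derivative in $\rho^2$ is $(\rho^2G''-3\rho G'+3G)/(4\rho^5)$. The numerator vanishes at $0$ and has derivative $-\rho(G''-\rho G''')$. By (\ref{Yb}), it therefore suffices to prove $A''-\rho A'''>6.01$.

Expand $V'(0)(A''-\rho A''')$, and drop the two non-negative terms
\[
3(k-1)V^{k-2}V''(V'-\rho V'')\qquad\text{and}\qquad-4(k-1)\rho V^{k-2}V'V'''.
\]
We estimate the rest by (\ref{Vb}) and $V\le C(1+\rho)$. For $k=3$ it is
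\begin{align*}
&2(V')^3-12\rho(V')^2V''-V^2(\rho V^{(4)}-V''')\\
&\quad\ge2(C-\delta)^3-\delta C^2\,\frac{6.2+56.2\rho}{(1+\rho)^3}\ge2(C-\delta)^3-15\delta C^2\ge1.45\,C^3 .
\end{align*}
For $k=4$ we also use $V-\rho V'\ge1-\delta$, and the rest is
\begin{align*}
&6(V')^3(V-\rho V')-36\rho V(V')^2V''-V^3(\rho V^{(4)}-V''')\\
&\quad\ge C^3\Big[6(1-\delta)^4-\delta\,\frac{6.2+106.6\rho}{(1+\rho)^2}\Big]\ge C^3\big[6(1-\delta)^4-33\delta\big]\ge5.3\,C^3 .
\end{align*}
Divide by $V'(0)\le C$. We find that $A''-\rho A'''$ is at least $1.45\cdot2.15^2>6.7$ for $k=3$, and at least $5.3\cdot1.16^2>7.1$ for $k=4$.

\emph{The case $k\ge5$.} We show that $\ln(G/K)$ is strictly concave on $[0.65,1)$ and has positive derivative on $(0,0.65]$.

Now $V\le1.05\,C(1+\rho)$, so (\ref{Vb}) gives $VV''\le(V')^2$. As $V'$ is concave, $A$ is log-concave. Hence $1/A$ and $Y$ are positive, decreasing and convex, and so is their product. Thus $G=A(1-Y/A)$ is log-concave. On the other hand, $(\ln\theta)''$ has the sign of $2\rho\theta-1$, which is positive for $\rho\ge0.65$. Since $I$ is convex, the first assertion follows.

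For the second, put $U=A^{1/4}$. From $k-1\ge4$ and (\ref{Vb}),
\begin{align*}
\frac{4U''}{U}=(\ln A)''+\tfrac14\big((\ln A)'\big)^2&\ge\frac{4V''}{V}+\frac{V'''}{V'}-\Big(\frac{V''}{V'}\Big)^2\\
&\ge\frac{V''}{(1+\rho)V'}\,(3.79-3.04-0.01)>0 .
\end{align*}
Also $U(0)=1$ and $U'(0)\ge\frac{k-1}{4}\,b(b-2\kappa)\ge1$. By convexity, $U\ge1+\rho$ and $\rho U'\ge U-1$. Together with (\ref{Yb}), this gives
\[
\rho G'-G\ge U^4\Big[3-\frac4U+\frac{1-3.01\rho^2}{U^4}\Big].
\]
The bracket increases with $U\ge1$ and is positive at $U=1+\rho$. Since $G\le U^4$,
\[
\frac1\rho\Big(\ln\frac G\rho\Big)'=\frac{\rho G'-G}{\rho^2G}\ge\frac{2.99+8\rho+3\rho^2}{(1+\rho)^4}.
\]
The right side is decreasing and exceeds $1.27$ at $\rho=0.65$. By (\ref{Kconv}), the function
\[
\frac1\rho\Big(\ln\frac K\rho\Big)'=\frac{1}{\rho(1-\rho^2)\theta}-\frac1{\rho^2}+\frac{\theta}{r\rho}
\]
is non-decreasing. At $\rho=0.65$ it is below $1.23$, because $r\ge7.5$. This proves the second assertion, and the claim.
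\end{proof}

It remains to choose $b$ so that the point of tangency is also a point of equality in Lemma \ref{ldual}.

\begin{lemma}\label{lsaddle}
For every $k\ge3$ there are $b>b_k$, $\rho_*\in(0,1)$, $\tau_*\in(0,1)$ and $R>0$ such that $R\ln f\le I$ on $[0,1]$ and $-R\ln Q(\rho_*,\tau_*)=I(\rho_*)$.
\end{lemma}

\begin{proof}
Along (\ref{path}), the function $\rho-\frac{1-b\tau}{b-\tau}$ is strictly increasing, negative at $\rho=0$ and positive at $\rho=1$. Let $\rho_b$ be its zero and $\tau_b$ the corresponding value of $\tau$. Both are continuous in $b$. Solving the equation gives $\tau_b+1/\tau_b=b-1+(1+b)/\kappa$.

At $\rho=\rho_b$, the function $T_\rho\varphi_b$ is a multiple of $1-v$. By (\ref{omega}) and (\ref{onebit}), $T_\rho(\omega e^{tH})$ is then a positive multiple of $e^{-tH}$ off the false point. Since $\E[\omega]=1$, Lemma \ref{ldual} gives
\begin{equation}\label{fQ}
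f(\rho_b)=1/Q(\rho_b,\tau_b).
\end{equation}

Let $D(b)$ be the value of $I'/I-f'/(f\ln f)$ at $\rho_b$. As $b\to\infty$ we have $\kappa\sim b^{1-k}$, $\rho_b\sim1/b$ and $w\sim b^{-2k}$. At $\rho_b$ we have $V\sim b$ and $V'\sim b^2$, while $1-z$ and $z'$ are $O(\kappa^2)=o(b^{-k})$. By (\ref{fform}), $f-1\sim b^{-k}$ and $f'\sim kb^{1-k}$. Hence $\rho_bD(b)\to2-k<0$.

For $k\ge6$, let $b\downarrow1$. Then $\rho_b\to1$ and $I'(\rho_b)\to\infty$, while $f'$ stays bounded and $f$ tends to a limit greater than $1$. So $D(b)\to+\infty$. For $k=3,4,5$, substituting $b=b_k$ in the formulas above gives the following rounded values, which show that $D(b_k)>0$.
\begin{center}
\begin{tabular}{ccccccc}
$k$&$\kappa$&$\rho_b$&$f$&$f'$&$I'/I$&$f'/(f\ln f)$\\
\hline
3&0.13208&0.5939&1.06877&0.2542&3.626&3.576\\
4&0.07074&0.8613&1.05570&0.1556&2.943&2.719\\
5&0.03433&0.9508&1.03084&0.0892&3.185&2.851
\end{tabular}
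\end{center}

So in every case $D(b)=0$ for some $b>b_k$. Take $\rho_*=\rho_b$, $\tau_*=\tau_b$ and $R=I(\rho_*)/\ln f(\rho_*)$. Then $R\ln f$ and $I$ are tangent at $\rho_*$. By (\ref{fQ}) and Lemma \ref{lshape}, it only remains to check that $R\ge7.5$ when $k\ge5$.

Let $u$ be $\one_{0<d<k}$, scaled to have mean $1$. It is an even function, so $\langle u,e^{-tH}\rangle\ge1$ and $\|u\|_\rho^2\le1+\rho^2/(2^{k-1}-1)$. Lemma \ref{ldual} gives $-\ln Q(\rho_*,\tau_*)\le\rho_*^2/15$, and so $R\ge7.5$.
\end{proof}

\noindent{\bf Extrapolation and Negative Weights.}
A clause weight with $\E[\omega v_i]=0$ behaves well at small $\rho$. A weight that favours true literals can behave better at large $\rho$. To have both advantages, we expand the first around the second and stop early. The device is akin to Brun's truncated inclusion--exclusion, and to the truncated Taylor series of log-partition functions used by Barvinok \cite{B}.

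\begin{lemma}\label{lext}
Let $u_s$ be complex clause weights of mean $1$, holomorphic in $s$ near the disc $|s|\le2$ and real for real $s$. Write $u_s^{\otimes m}=\sum_{j\ge0}s^jW_j$, and put $W=\sum_{j\le J}W_j$. Then $W$ is a scheme of mean $1$, and
\begin{align}
\|W\|_\rho&\le\|u_1\|_\rho^m+2^{-J}\max_{|s|=2}\|u_s\|_\rho^m,\label{ext1}\\
|W(\mathbf v)|&\le(J+1)\,x^{-J}\max_{|s|=x}|u_s^{\otimes m}(\mathbf v)|\qquad(0<x\le1).\label{ext2}
\end{align}
\end{lemma}

\begin{proof}
Each $W_j$ is real and vanishes when a clause is false. Its mean is $1$ for $j=0$ and $0$ otherwise. Cauchy's estimate on $|s|=2$, applied to the terms of $W=u_1^{\otimes m}-\sum_{j>J}W_j$, gives (\ref{ext1}). The same estimate on $|s|=x$, for $j\le J$, gives (\ref{ext2}).
\end{proof}

\section{Use of the Method}

From now on $\omega$, $f$ and $R$ are those of Lemma \ref{lsaddle}, and $\varepsilon=2^{-k}$. At $\rho=1-2\varepsilon$, Taylor expansion gives
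\begin{align}
I(\rho)&=\ln2-(k\ln2+1)\varepsilon+O(\varepsilon^2),\nonumber\\
-\ln Q(\rho,\varepsilon/2)&=\varepsilon-\tfrac{k-1}{2}\varepsilon^2+O(k^2\varepsilon^3),\label{taylor}\\
-\ln Q(\rho,0)&=\varepsilon-(k-\tfrac12)\varepsilon^2+O(k^2\varepsilon^3).\nonumber
\end{align}

\begin{proof}[Proof of Theorem \ref{tplus}]
Let $W=\one_{H\ge0}\,\omega^{\otimes m}$. Under the density $\omega^{\otimes m}$, $H$ is a sum of i.i.d.\ centred variables of positive variance, so $\E[W]\to\frac12$. As in \cite{AP}, we use $W\le(\omega e^{tH})^{\otimes m}$ for $t\ge0$. With $t=t(\rho)$ this gives
\[
\|W\|_\rho^2\le f(\rho)^m\le e^{(r/R)nI(\rho)}.
\]
By Lemma \ref{lmom}(i), $W$ succeeds at every $r<R$. By Lemma \ref{lupper}(i), $R_k^+$ is at most each quotient in (\ref{formula}), and the quotient at $(\rho_*,\tau_*)$ equals $R$. This proves (\ref{formula}) and $R_k^+=R$. The same lemma gives the exponential growth for $r>R$.

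The asymptotic upper bound follows from (\ref{formula}) and (\ref{taylor}). The matching lower bound is due to \cite{AP}, whose proof of Theorem \ref{tAP} shows that the truncated product of (\ref{wAP}) succeeds at that density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsigned}]
\emph{The asymptotic formula.} The upper bound follows from Lemma \ref{lupper}(ii) and (\ref{taylor}). For the lower bound, let $L=2\cdot196^2$, let $k$ be large, and take
\[
r=2^k\ln2-\tfrac{\ln2}{2}-1-12Lk^3\varepsilon,\qquad J=\lceil Lk^2\varepsilon^2n\rceil .
\]
We apply Lemma \ref{lext} to $u_s=(1-s)u_0+su_1$, where
\[
u_0=\frac{\one_{d\ge1}}{1-\varepsilon},\qquad u_1=\frac{\one_{d\ge1}+\frac1{k-2}\one_{d=1}}{1+\frac{2\varepsilon}{k-2}} .
\]
Both are of the form (\ref{wGLX}) with $\lambda=1$. On satisfying assignments, the resulting $W$ is a polynomial in the number of clauses with $d=1$.

For $|S|=j\ge1$, the Fourier coefficients of $\one_{d\ge1}$ and $\one_{d=1}$ are $-(-1)^j\varepsilon$ and $(-1)^j(k-2j)\varepsilon$. Hence $\hat u_1(S)=0$ for $j=1$, and $|\hat u_s(S)|\le14\varepsilon$ for $|s|\le2$. For $\rho\le\frac12$ it follows that
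\[
r\ln\|u_s\|_\rho^2\le196\,\varepsilon\big(k\rho+4(3/2)^k\rho^2\big)\le Lk^2\varepsilon^2+\rho^2/4 .
\]
When $s=1$, the terms $k\rho$ and $Lk^2\varepsilon^2$ may be omitted. By (\ref{ext1}) and the choice of $J$,
\begin{equation}\label{small}
\|W\|_\rho^2\le4e^{n\rho^2/4}\le4e^{nI(\rho)/2}\qquad(0\le\rho\le\tfrac12).
\end{equation}

Now let $\rho=1-2\eta$ with $0\le\eta\le\frac14$. Since $|u_s|\le(1+|s|)u_0$, the bound (\ref{ext2}) with $x=\varepsilon^3$ gives, for large $n$,
\begin{equation}\label{large}
\tfrac1n\ln\|W\|_\rho^2\le r\ln\|u_0\|_\rho^2+5Lk^3\varepsilon^2 .
\end{equation}
With $\mu=(1-\eta)^k$ we have
\[
\ln\|u_0\|_\rho^2=-\ln(1-\varepsilon)+\ln\Big(1-\frac{\varepsilon(1-\mu)}{1-\varepsilon}\Big)\le-\mu\ln(1-\varepsilon).
\]
Put $\ell=-r\ln(1-\varepsilon)=\ln2-\varepsilon-12Lk^3\varepsilon^2+O(\varepsilon^2)$, and let $\mathcal H(\eta)=\ln2-I(\rho)$ be the binary entropy. Then $\mathcal H(\eta)\le\eta(1-\ln\eta)$, and
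\[
r\ln\|u_0\|_\rho^2-I(\rho)\le\Phi(\eta):=\ell(1-\eta)^k-\ln2+\mathcal H(\eta).
\]

Suppose that $\eta\le k^{-2}$. From $(1-\eta)^k\le1-k\eta+k^2\eta^2$ and $\ell\ge\ln2-2\varepsilon$ we get
\[
\Phi(\eta)\le\ell-\ln2+\eta\big(1-\ln(\eta/\varepsilon)+2k\varepsilon+k^2\eta\big).
\]
The last term is negative if $\eta\ge e^3\varepsilon$, and is at most $\varepsilon+O(k^2\varepsilon^2)$ otherwise.

Suppose next that $\eta>k^{-2}$. Then $\Phi(\eta)\le\mathcal H(\eta)-(1-e^{-k\eta})\ln2$. For $\eta\le3/k$ this is at most $\eta(1+2\ln k-0.2k)\le-k^{-2}$. For $\eta>3/k$ it is at most $\mathcal H(\frac14)-0.95\ln2<-0.09$.

So for large $k$ we have $\Phi\le-6Lk^3\varepsilon^2$ on $[0,\frac14]$. As $I<1$, (\ref{large}) now gives
\[
\|W\|_\rho^2\le\exp\big((1-Lk^3\varepsilon^2)\,nI(\rho)\big)\qquad(\tfrac12\le\rho\le1).
\]
Together with (\ref{small}) and Lemma \ref{lmom}(i), this shows that $W$ succeeds at $r$.

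\smallskip
\emph{The strict inequality.} Fix $k\ge3$. For complex $\zeta$ near $0$, put
\[
M(\zeta)=\langle\omega,e^{\zeta H}\rangle=1+\tfrac12\gamma\zeta^2+O(\zeta^3),\qquad\omega_\zeta=\omega e^{\zeta H}/M(\zeta),
\]
where $\gamma=\langle\omega,H^2\rangle>0$. Let $N_2=\sum_{|S|=2}\hat\omega(S)^2$. Keeping only the Fourier levels $0$ and $2$ in (\ref{path}), we get
\[
f(\rho)\ge1+(\gamma\kappa^2+N_2)\rho^2+O(\rho^3).
\]
Since $R\ln f\le I$, there is $\eta>0$ with $RN_2<\frac12-3\eta$.

The weight $\omega_\zeta$ has mean $1$. Its Fourier coefficients are within $O(|\zeta|)$ of those of $\omega$, which vanish on level $1$. So there are $r_1>R$, $\rho_1\in(0,1)$ and $L_1$ such that, for $\rho\le\rho_1$ and all small $\zeta$,
\begin{equation}\label{local}
r_1\ln\|\omega_\zeta\|_\rho^2\le O(|\zeta|^2)\rho+(\tfrac12-2\eta)\rho^2\le L_1|\zeta|^4+(1-2\eta)I(\rho).
\end{equation}

Let $r\in[R,r_1]$, and let $h>0$ be a small constant, independent of $r$, with $2.2h\le t_1:=t(\rho_1)$. Apply Lemma \ref{lext} with $u_s=\omega_{h(1-s)}$ and $J=\lceil h^3m\rceil$. For small $h$ we have $4^{-J}e^{81L_1h^4n}\le1$. By (\ref{ext1}) and (\ref{local}), both $\|W\|_\rho^2$ and $\|\omega^{\otimes m}\|_\rho^2$ are at most $4e^{(1-2\eta)nI(\rho)}$ for $\rho\le\rho_1$.

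On the circle $|s|=0.1$ we have $\operatorname{Re}\,(1-s)^2\ge0.79$, so $|M(h(1-s))|\ge e^{0.35\gamma h^2}$ for small $h$. Also $(J+1)10^J\le e^{0.05\gamma h^2m}$ for small $h$ and large $n$. Hence (\ref{ext2}) gives
\begin{equation}\label{point}
|W|\le\omega^{\otimes m}\exp\big(1.1\,h\max(H,0)-0.3\,\gamma h^2m\big).
\end{equation}

Put $\widetilde W=W\one_{H\ge\gamma hm/10}$. By (\ref{point}), $|W-\widetilde W|\le e^{-0.19\gamma h^2m}\omega^{\otimes m}$. So $\E[\widetilde W]\to1$, and
\[
\|\widetilde W\|_\rho^2\le16\,e^{(1-2\eta)nI(\rho)}\qquad(\rho\le\rho_1).
\]
For $\rho\ge\rho_1$ we have $t(\rho)-1.1h\ge t_1/2$. Then (\ref{point}) gives $|\widetilde W|\le e^{-t_1\gamma hm/20}(\omega e^{t(\rho)H})^{\otimes m}$, and therefore
\[
\|\widetilde W\|_\rho^2\le e^{-t_1\gamma hm/10}f(\rho)^m\le\exp\Big(\Big(\frac1R-\frac{t_1\gamma h}{10}\Big)mI(\rho)\Big)\qquad(\rho\ge\rho_1).
\]
By Lemma \ref{lmom}(i), $\widetilde W$ succeeds at every $r>R$ close enough to $R$.
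\end{proof}

We end with small $k$. For $k=3$ the family (\ref{wGLX}) contains, up to a constant factor, every weight depending only on $d$ that is positive for $d\ge1$. It therefore contains the optimal weight $\omega$. For $k\ge4$ it does not contain $\omega$, because $(1-\beta^2)(1-\beta^4)<(1+\beta^3)^2$.

We have not determined $R_k^\pm$ exactly for any fixed $k$. However, Lemma \ref{lupper}(ii) with $\rho=\frac12$ gives $R_3^\pm\le I(\frac12)/\ln\frac{27}{26}<3.47$. So no scheme, whatever its signs, reaches the algorithmic bound $r_3\ge3.52$ of \cite{HS,KKL}.

Finally, each pair $(\rho,\tau)$ in (\ref{formula}) bounds $R_k^+$ from above. The table compares five such bounds with the densities reached numerically in \cite{GLX}.

\begin{center}
\begin{tabular}{cccccc}
$k$&3&4&5&6&7\\
\hline
$\rho$&0.58&0.81&0.915&0.963&0.983\\
$\tau$&0.048&0.029&0.0153&0.0078&0.0039\\
$R_k^+<$&2.835&8.093&18.918&40.817&84.876\\
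\cite{GLX}&2.83&8.09&18.91&40.81&84.87
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{AM} D. Achlioptas and C. Moore, \emph{Random $k$-SAT: two moments suffice to cross a sharp threshold}, SIAM J. Comput. 36 (2006), 740--762.

\bibitem{AP} D. Achlioptas and Y. Peres, \emph{The threshold for random $k$-SAT is $2^k\log2-O(k)$}, J. Amer. Math. Soc. 17 (2004), 947--973.

\bibitem{AV} D. Achlioptas and F. Vorobyev, \emph{The random $k$-SAT threshold}, arXiv:2612.21251.

\bibitem{B} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.

\bibitem{CP1} A. Coja-Oghlan and K. Panagiotou, \emph{Going after the $k$-SAT threshold}, Proc. STOC 2013; arXiv:1212.1682.

\bibitem{CP2} A. Coja-Oghlan and K. Panagiotou, \emph{The asymptotic $k$-SAT threshold}, Adv. Math. 288 (2016), 985--1068.

\bibitem{DSS} J. Ding, A. Sly and N. Sun, \emph{Proof of the satisfiability conjecture for large $k$}, Ann. of Math. 196 (2022), 1--388.

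\bibitem{F} E. Friedgut, \emph{Sharp thresholds of graph properties, and the $k$-SAT problem}, J. Amer. Math. Soc. 12 (1999), 1017--1054.

\bibitem{GLX} Z. Gao, J. Liu and K. Xu, \emph{A novel weighting scheme for random $k$-SAT}, arXiv:1310.4303.

\bibitem{HS} M. Hajiaghayi and G. B. Sorkin, \emph{The satisfiability threshold of random 3-SAT is at least 3.52}, preprint, 2003.

\bibitem{HB} T. Hugel and Y. Boufkhad, \emph{Second moment method on $k$-SAT: a general framework}, arXiv:1009.5588.

\bibitem{KKL} A. C. Kaporis, L. M. Kirousis and E. G. Lalas, \emph{The probabilistic analysis of a greedy satisfiability algorithm}, Random Structures Algorithms 28 (2006), 444--480.

\bibitem{V} F. Yu. Vorobyev, \emph{A lower bound for the 4-satisfiability threshold}, Discrete Math. Appl. 17 (2007), doi:10.1515/dma.2007.025.

\bibitem{WE} C. Wei and S. Ermon, \emph{General bounds on satisfiability thresholds for random CSPs via Fourier analysis}, Proc. AAAI 2017; arXiv:1701.06258.

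\end{thebibliography}

\end{document}
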